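# Fair Coresets with Few Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair clustering asks that every group of the population be represented in every cluster roughly in proportion to its size. Known coresets for this problem retain every group, so their size grows with the number of groups. We show that this dependence can be removed.

For Euclidean fair $k$-median, a reweighted set of $\mathrm{poly}(k/\varepsilon)$ groups preserves the cost of all centers and cluster sizes within a factor $1\pm\varepsilon$. This holds for arbitrary tolerances, which are not relaxed. For exactly proportional clustering, which is the $k$-sparse Wasserstein barycenter problem, $\tilde O(k/\varepsilon^2)$ groups suffice, in every dimension and for every fixed power of the distance. Using locally decodable codes, we show that this bound is optimal up to a factor $k^{o(1)}$ whenever $(\log k)^{\omega(1)}\le 1/\varepsilon\le 2^{k^{o(1)}}$.

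## 1 Introduction

A coreset is a small weighted subset of the data on which every candidate solution has almost its true cost. For Euclidean $k$-median and $k$-means there are coresets whose size depends on neither the number of points nor the dimension. The same is now known when the cluster sizes are prescribed [6, 13, 17, 18].

Fair clustering [4, 5, 8] introduces a further parameter. The data is divided into $\Gamma$ disjoint groups, and the share of each group in each cluster must be close to its share of the population. The standard construction summarizes every group separately, which multiplies the coreset size by $\Gamma$. This is costly when groups are finely defined, for example by combinations of attributes.

The extreme case is the Wasserstein barycenter problem. There each input item is a distribution and plays the role of a group, so $\Gamma$ is the size of the data set.

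How many groups does one need to see in order to cluster all of them fairly? Sampling groups raises three difficulties.

1. **Feasibility.** The groups must jointly fill the clusters. Once some are discarded, an assignment that was fair may no longer be.
2. **Sparsification.** Clusters can be arbitrarily far apart. An arbitrarily small sampling error in the mass of a cluster can then dominate the cost.
3. **Uniformity.** The guarantee must hold for all centers and cluster sizes at once, with no dependence on the dimension or the aspect ratio.

### 1.1 Our Contributions

We express fairness in relative terms: the share of group $g$ in each cluster must be between $a_g$ and $b_g$ times its overall share $w_g$. Every feasible system of upper and lower bounds on shares has this form. A coreset keeps some of the groups, with new weights and their original tolerances $a_g,b_g$. An instance is *exact* if all tolerances equal $1$. The objective is the sum of $z$-th powers of distances.

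Let $B=\min\{k,\sum_g w_gb_g\}$. This is a constant whenever over-representation is limited to a constant factor.

**Theorem 1 (Informal).** *The following hold in Euclidean space.*

- *Every fair $k$-median instance has an $\varepsilon$-coreset with $\tilde O(Bk/\varepsilon^4)$ groups.*
- *For each fixed $z\ge1$, every exact instance has an $\varepsilon$-coreset with $\tilde O(k/\varepsilon^2)$ groups.*
- *If $(\log k)^{\omega(1)}\le1/\varepsilon\le2^{k^{o(1)}}$, some exact instances require $k^{-o(1)}\min\{\Gamma,k/\varepsilon^2\}$ groups and $k^{1-o(1)}\min\{\Gamma,k/\varepsilon^2\}$ points.*

Compressing the surviving groups by known methods gives a total size that is independent of the number of points, the dimension, and the number of groups. Centers and cluster sizes chosen on the coreset are near-optimal for the original instance, under the original constraints on *all* groups. As usual for weighted instances, assignments may be fractional.

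For the upper bounds, we show that a violation of the coupling between groups can be repaired at its transportation cost. The coupling can therefore be replaced by $O(k)$ Lipschitz dual prices. We then discard groups by a random walk that preserves one reference clustering exactly, and bound the error uniformly over centers, sizes and prices.

For the lower bound, we show that optimal transport can run the decoder of a locally decodable code. A single $k$-sparse measure can then control its distances to $k^{1-o(1)}$ groups independently.

We do not settle every case. The lower bound does not cover constant $\varepsilon$, and for $z>1$ we treat only exact instances.

### 1.2 Related Work

**Fair and Capacitated Coresets:** Fair coresets were introduced by Schmidt, Schwiegelshohn and Sohler [20] and improved in [1, 6, 12, 13]. The standard reduction [12] gives size $\Gamma$ times that of a capacitated coreset. Prabhu, Schwiegelshohn, Shyam and Waingarten [17] obtained capacitated coresets of size near-linear in $k$, and the optimal size is studied in [18].

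These fair coresets preserve the cost of every table of group-by-cluster counts. That guarantee is stronger than ours, and it forces every group to be present. We preserve the fair clustering objective itself, for all centers and cluster sizes.

**Wasserstein Barycenters:** The connection with fair clustering is known; see [21]. For $k$-sparse inputs in $\mathbb R^d$, Izzo, Silwal and Zhou [14] gave coresets with $O(d^4k^8/\varepsilon^2)$ measures, and Braverman et al. [6] gave $\tilde O(dk/\varepsilon^2)$. We remove both the factor $d$ and the sparsity assumption on the inputs. We know of no earlier lower bound that is polynomial in $k$.

**Techniques:** Dinitz et al. [10] combine uniform convergence over dual prices with a feasibility repair for bipartite matching. Their repair acts on the dual, whereas ours acts on the primal. Concentration of dual solutions is the main tool of [17]. Our walk is a variant of that of Lovett and Meka [16], iterated as in [19]. Our covering argument follows Zhang [24], and chaining is used for clustering coresets in [9].

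The alternating paths in our lower bound resemble streaming reductions for cycles and matchings [7, 23]. We also use local decoding of Reed–Muller codes [2] and the register technique of [3]. Gaining a factor $\varepsilon^{-2}$ from a Fourier transform is in the spirit of [15].

### 1.3 Roadmap

Section 2 fixes the model. Section 3 proves the upper bounds, and Section 4 proves the lower bound.

## 2 Preliminaries

**Notation:** We fix $z\ge1$, and all implicit constants depend only on $z$. Logarithms are binary, and $0<\varepsilon<1/2$. A *measure* is a finitely supported probability measure on $\mathbb R^d$. It is *$k$-sparse* if it has at most $k$ atoms. We write $\langle\lambda,q\rangle=\sum_c\lambda(c)q(c)$.

**Optimal Transport:** Let $T(\mu,\nu)$ be the minimum of $\sum_{x,c}\pi(x,c)\|x-c\|^z$ over couplings $\pi$ of $\mu$ and $\nu$. Then $W=T^{1/z}$ is a metric. For $z=1$ we use two standard facts. First, $W(\mu,\nu)$ is the maximum of $\langle\lambda,\mu-\nu\rangle$ over $1$-Lipschitz $\lambda$. Second, some optimal coupling moves mass only from points where $\mu>\nu$ to points where $\mu<\nu$.

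**Fair Clustering:** An instance consists of groups $g\in[\Gamma]$. Each has a measure $\mu_g$, a weight $w_g>0$, and tolerances $0\le a_g\le1\le b_g<\infty$. The weights sum to $1$. The *size* of the instance is $\sum_g|\operatorname{supp}\mu_g|$.

A *query* is a measure $\nu$, whose atoms are the centers and whose masses are the cluster sizes. Let $\mathcal A_g(\nu)$ be the set of measures $q$ with $a_g\nu\le q\le b_g\nu$, and define

$$
\mathrm{cost}_w(\nu)=\min\Big\{\sum_g w_gT(\mu_g,q_g)\ :\ q_g\in\mathcal A_g(\nu),\ \sum_g w_gq_g=\nu\Big\}.
$$

Here $q_g$ describes how group $g$ is divided among the centers. The choice $q_g=\nu$ is always feasible. In an exact instance it is the only choice, and the cost is the barycenter objective $\sum_g w_gT(\mu_g,\nu)$. When we change the weights, groups of weight zero are omitted.

We sometimes write a query as a list $\sum_jh_j\delta_{c_j}$ with repeated centers, and impose the constraints index by index. This does not change the cost, because merging equal centers and splitting a center proportionally both preserve feasibility.

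**Definition 2.** An *$\varepsilon$-coreset* is an instance on a subset of the groups, with the same tolerances, new weights, and measures $\mu'_g$ supported in $\operatorname{supp}\mu_g$. Its cost must lie in $(1\pm\varepsilon)\,\mathrm{cost}_w(\nu)$ for every $k$-sparse $\nu$.

Minimizing over the masses of $\nu$ shows that a coreset also preserves the fair cost of every set of $k$ centers, with or without capacities.

**Capacitated Coresets:** We use the following result to compress a single group.

**Theorem 3 ([13, 17]).** *For every measure $\mu$ there is a measure $\mu'$, supported on at most $S(k,\varepsilon)$ atoms of $\mu$, such that $T(\mu',q)\in(1\pm\varepsilon)T(\mu,q)$ for all $k$-sparse $q$. One can take $S(k,\varepsilon)=\tilde O(k^2\varepsilon^{-2z-2})$ [13]. For $z\in\{1,2\}$ one can take $S(k,\varepsilon)=k\cdot\mathrm{poly}(\log k,1/\varepsilon)$ [17].*

**Changing the Query:** Let $\pi$ be an optimal coupling of $\nu$ and $\nu'$. For $q$ supported in $\operatorname{supp}\nu$, define $(q\pi)(c')=\sum_c q(c)\pi(c,c')/\nu(c)$. This map is linear and monotone, and it sends $\nu$ to $\nu'$. Hence it sends $\mathcal A_g(\nu)$ into $\mathcal A_g(\nu')$. Moreover,

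$$
T(q,q\pi)\le\sum_{c,c'}\frac{q(c)}{\nu(c)}\,\pi(c,c')\,\|c-c'\|^z. \tag{1}
$$

**Lemma 4.** *Let $\bar\mu=\sum_gw_g\mu_g$. For all queries $\nu,\nu'$ we have $T(\bar\mu,\nu)\le\mathrm{cost}_w(\nu)$ and*

$$
\big|\mathrm{cost}_w(\nu)^{1/z}-\mathrm{cost}_w(\nu')^{1/z}\big|\le W(\nu,\nu')\le\mathrm{cost}_w(\nu)^{1/z}+\mathrm{cost}_w(\nu')^{1/z}.
$$

*Proof.* Let $(q_g)$ be optimal for $\nu$. Averaging the optimal couplings of $\mu_g$ and $q_g$ gives a coupling of $\bar\mu$ and $\nu$. This proves the first claim, and the right inequality follows by the triangle inequality through $\bar\mu$.

The tuple $(q_g\pi)$ is feasible for $\nu'$, and (1) gives $\sum_gw_gT(q_g,q_g\pi)\le T(\nu,\nu')$. The left inequality follows from the triangle and Minkowski inequalities, and symmetry. ∎

## 3 Coresets with Few Groups

This section proves the first two parts of Theorem 1. Running times assume exact real arithmetic.

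**Theorem 5.** *There is an expected polynomial time algorithm that, with probability at least $9/10$, returns an $\varepsilon$-coreset with unchanged measures and at most $n_0$ groups, where*

- *$n_0=O(k\varepsilon^{-2}\log^3(k/\varepsilon))$ if the instance is exact;*
- *$n_0=O(Bk\varepsilon^{-4}\log(k/\varepsilon))$ if $z=1$.*

*In both cases there is an $\varepsilon$-coreset of size $O(n_0\,S(k,\varepsilon/3))$.*

We take the three difficulties from the introduction in order.

### 3.1 Restoring the Cluster Sizes (Feasibility)

In this subsection $z=1$. Suppose that every group satisfies its own constraint, but the clusters have the wrong sizes. We show that the tolerances never obstruct the cheapest correction.

**Lemma 6.** *Let $q_g\in\mathcal A_g(\nu)$ for all $g$, and let $\bar q=\sum_gw_gq_g$. There are $q'_g\in\mathcal A_g(\nu)$ with $\sum_gw_gq'_g=\nu$ and $\sum_gw_gW(q_g,q'_g)\le W(\bar q,\nu)$.*

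*Proof.* Consider the tuples $q'_g\in\mathcal A_g(\nu)$ whose average $\bar q'=\sum_g w_gq'_g$ satisfies

$$
\sum_gw_gW(q_g,q'_g)+W(\bar q',\nu)\le W(\bar q,\nu). \tag{2}
$$

They form a nonempty compact set. Choose one that minimizes $W(\bar q',\nu)$, and suppose that $\bar q'\ne\nu$. Then some optimal coupling of $\bar q'$ and $\nu$ moves positive mass from an atom $c$ of $\nu$ to an atom $c'$, where

$$\bar q'(c)/\nu(c)>1>\bar q'(c')/\nu(c').$$

By averaging, some group $g$ has $q'_g(c)/\nu(c)>q'_g(c')/\nu(c')$. Both ratios lie in $[a_g,b_g]$, so the first exceeds $a_g$ and the second is below $b_g$.

We can therefore move a small mass $\theta>0$ of $q'_g$ from $c$ to $c'$ without leaving $\mathcal A_g(\nu)$. The sum in (2) increases by at most $w_g\theta\|c-c'\|$. For small $\theta$, the term $W(\bar q',\nu)$ decreases by at least this amount. This contradicts our choice. ∎

For a finite set $Y\supseteq\operatorname{supp}\nu$, let $\mathrm{Lip}(Y)$ be the set of $1$-Lipschitz functions on $Y$ that vanish at one fixed point of $Y$. We call its elements *prices*. It is the unit ball of a normed space of dimension $|Y|-1$.

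**Lemma 7.** *For $z=1$,*

$$
\mathrm{cost}_w(\nu)=\max_{\lambda\in\mathrm{Lip}(Y)}\Big[\sum_gw_g\min_{q\in\mathcal A_g(\nu)}\big(W(\mu_g,q)+\langle\lambda,q\rangle\big)-\langle\lambda,\nu\rangle\Big].
$$

*Proof.* By Lemma 6 and the triangle inequality, $\mathrm{cost}_w(\nu)$ is the minimum of $\sum_gw_gW(\mu_g,q_g)+W(\bar q,\nu)$ over $\prod_g\mathcal A_g(\nu)$. Write the last term as $\max_\lambda\langle\lambda,\bar q-\nu\rangle$. The resulting function is continuous, convex in $(q_g)$ and affine in $\lambda$. Both domains are compact and convex, so the minimax theorem applies. ∎

### 3.2 Discarding Groups (Sparsification)

We start from a reference solution, obtained as in [4, 5]. Compute a constant-factor approximate set $A$ of $k$ centers for the unconstrained problem on $\bar\mu$, for instance by local search [11]. By linear programming, find the cheapest query $\nu^*$ supported in $A$, together with its optimal tuple $(q^*_g)$. Put

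$$\Lambda(\nu)=\mathrm{cost}_w(\nu^*)+T(\nu^*,\nu).$$

**Lemma 8.** *Every $k$-sparse $\nu$ satisfies $\Lambda(\nu)=O(\mathrm{cost}_w(\nu))$.*

*Proof.* Move each atom of $\nu$ to its nearest point of $A$, and call the result $\nu_A$. Then

$$
W(\nu,\nu_A)\le W(\nu,\bar\mu)+\Big(\sum_x\bar\mu(x)\operatorname{dist}(x,A)^z\Big)^{1/z}=O(W(\nu,\bar\mu)).
$$

By Lemma 4, $\mathrm{cost}_w(\nu^*)\le\mathrm{cost}_w(\nu_A)=O(\mathrm{cost}_w(\nu))$. The same lemma then bounds $T(\nu^*,\nu)$. ∎

Let $t_g=T(\mu_g,q^*_g)$ and $\rho_g=\max_{c\in\operatorname{supp}\nu^*}q^*_g(c)/\nu^*(c)$. Since $\rho_g\le b_g$ and $\rho_g\le\sum_cq^*_g(c)/\nu^*(c)$, we have $\sum_gw_g\rho_g\le B$. Call a vector $u\ge0$ *admissible* if

$$
\sum_gu_gq^*_g=\nu^*,\qquad\sum_gu_gt_g=\sum_gw_gt_g,\qquad\sum_gu_g\rho_g=\sum_gw_g\rho_g. \tag{3}
$$

These are at most $k+2$ linear equations. They imply $\sum_gu_g=1$ and $\mathrm{cost}_u(\nu^*)\le\mathrm{cost}_w(\nu^*)$.

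If $\mathrm{cost}_w(\nu^*)=0$, Lemma 4 gives $\mathrm{cost}_u(\nu)=T(\nu^*,\nu)$ for every admissible $u$. A basic feasible solution of (3) is then an error-free coreset with at most $k+2$ groups. Otherwise we rescale so that $\mathrm{cost}_w(\nu^*)=\sum_gw_gt_g=1$.

The following variant of the walk of [16] sets many weights to zero while respecting (3).

**Lemma 9.** *Let $V\subseteq\mathbb R^n$ be a subspace of codimension at most $n/4$. In expected polynomial time one can sample $X\in V\cap[-1,1]^n$ that has at least $n/4$ coordinates equal to $-1$ in expectation, and satisfies*

$$\Pr\big[|\langle X,y\rangle|>\theta\|y\|_2\big]\le2e^{-\theta^2/16}\qquad\text{for all }y\in\mathbb R^n,\ \theta>0.$$

*Proof.* Start with $X=0$ and a clock $\tau=0$. Call coordinate $i$ frozen if $|X_i|=1$. At each step, let $e_1,\dots,e_D$ be an orthonormal basis of the vectors of $V$ that vanish on all frozen coordinates. Stop if $D=0$ or $\tau=4$. Otherwise take the largest $s\le n^{-1/2}$ such that all points $X\pm se_j$ lie in the cube and $\tau+s^2/D\le4$. Move to a uniformly random one of these points, and add $s^2/D$ to $\tau$.

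Each step advances the clock by at least $n^{-2}$, ends the walk, or freezes a coordinate with probability at least $1/(2n)$. So there are $O(n^2)$ steps in expectation.

The dimension $D$ never increases, so $n\ge\mathbb E\|X\|_2^2=\mathbb E\sum s^2\ge4\,\mathbb ED_{\rm final}$. At least $3n/4-D_{\rm final}$ coordinates are frozen, which is at least $n/2$ in expectation. Multiplying the output by a uniform sign gives the first property.

Let $\|y\|_2=1$ and $|\beta|\le\sqrt n$. One step multiplies $e^{\beta\langle X,y\rangle}$, in conditional expectation, by

$$\frac1D\sum_j\cosh(\beta s\langle e_j,y\rangle)\le1+\beta^2s^2/D.$$

Thus $e^{\beta\langle X,y\rangle-\beta^2\tau}$ is a supermartingale, and $\mathbb Ee^{\beta\langle X,y\rangle}\le e^{4\beta^2}$. For $|\beta|>\sqrt n$ the same bound follows from $|\langle X,y\rangle|\le\sqrt n$. Markov's inequality finishes the proof. ∎

> **Algorithm 1: Discarding groups**
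>
> Set $u\gets w$. While $n:=|\operatorname{supp}u|$ exceeds $n_0$:
>
> 1. Let $G=\{g\in\operatorname{supp}u: u_g(t_g+\rho_g)\le4B/n\}$.
> 2. Let $V$ be the space of $x\in\mathbb R^G$ such that replacing $u_g$ by $u_g(1+x_g)$, for $g\in G$, preserves (3).
> 3. Sample $X\in V$ by Lemma 9, repeating until at least $|G|/8$ coordinates equal $-1$.
> 4. Set $u_g\gets u_g(1+X_g)$ for $g\in G$.
>
> Return $u$.

Since $\sum_gu_g(t_g+\rho_g)\le2B$, we have $|G|\ge n/2$. So Lemma 9 applies when $n_0\ge8(k+2)$. Each trial in step 3 succeeds with probability at least $1/7$. Each round keeps $u$ admissible and discards at least $n/16$ groups.

### 3.3 Bounding the Error over All Queries (Uniformity)

Let $\eta(n)=(k\log^3n/n)^{1/2}$ in the first case of Theorem 5, and $\eta(n)=(Bk\log n/n)^{1/4}$ in the second.

**Theorem 10.** *Consider a round that starts from $u$ with $n>n_0$ groups. Let $u'$ be the weights obtained from a single sample $X$ of Lemma 9. With probability at least $1-1/n$, every $k$-sparse $\nu$ satisfies*

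$$|\mathrm{cost}_{u'}(\nu)-\mathrm{cost}_u(\nu)|=O(\eta(n)\Lambda(\nu)). \tag{4}$$

*Proof of Theorem 5.* Conditioning on success in step 3 raises the failure probability of a round to at most $7/n$. The values of $n$ decrease geometrically. So the total failure probability is $O(1/n_0)$, and the total error is $O(\eta(n_0)\Lambda(\nu))$. By Lemma 8, the stated $n_0$, with a large enough constant, makes this error at most $(\varepsilon/3)\,\mathrm{cost}_w(\nu)$. For the size bound, apply Theorem 3 with accuracy $\varepsilon/3$ to each surviving group. ∎

It remains to prove Theorem 10. Below, $v$ denotes any admissible vector supported on the current $n$ groups, such as $u$ or $u'$.

#### 3.3.1 Discretizing the Queries

For the analysis only, replace each $\mu_g$ by the measure given by Theorem 3 with accuracy $1/n$. For $k$-sparse $\nu$, this changes $\mathrm{cost}_v(\nu)$ by $O(\Lambda(\nu)/n)$. So it suffices to prove (4) after the replacement. We now have $T(\mu_g,q^*_g)\le2t_g$, and hence $\mathrm{cost}_v(\nu^*)\le2$. Lemma 4 gives, for every query $\nu$,

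$$|\mathrm{cost}_v(\nu)^{1/z}-W(\nu^*,\nu)|\le2,\qquad\text{so}\qquad1+\mathrm{cost}_v(\nu)=\Theta(\Lambda(\nu)). \tag{5}$$

In particular, (4) holds whenever $W(\nu^*,\nu)>n$.

Let $P$ consist of the atoms of $\nu^*$ and of the $n$ measures $\mu_g$, so that $|P|=n^{O(1)}$. Let $\mathcal D$ be the set of nonzero distances between points of $P$, and let $R=n^{2z}$. Call a point $c$ *regular* if $c\in P$, or if $\operatorname{dist}(c,P)$ is within a factor $R$ of an element of $\mathcal D$.

**Lemma 11.** *There is a set $\mathcal H$ of $n^{O(k)}$ probability vectors in $\mathbb R^{3k}$ with the following property. Call a list $\sum_{j\le3k}h_j\delta_{c_j}$ tame if $h\in\mathcal H$ and all $c_j$ are regular. For every $k$-sparse $\nu$ with $W(\nu^*,\nu)\le n$, there are a tame $\nu''$ and a number $\kappa$ such that $\Lambda(\nu'')=O(\Lambda(\nu))$ and*

$$\mathrm{cost}_v(\nu)=\mathrm{cost}_v(\nu'')+\kappa\pm O(\Lambda(\nu)/n)\qquad\text{for all }v.$$

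*Proof.* We first make the centers regular. Let $c$ be an irregular atom, let $p$ be its nearest point in $P$, and let $r_c=\|c-p\|$. Every $x\in P$ has $\|x-p\|<r_c/R$ or $\|x-p\|>r_cR$. In both cases,

$$\|x-c\|^z=(1\pm O(1/R))\,(\|x-p\|^z+r_c^z).$$

Move every irregular atom $c$ to its point $p$, call the result $\nu'$, and let $\kappa=\sum\nu(c)r_c^z$, summed over these atoms. Every feasible assignment sends total mass exactly $\nu(c)$ to $c$. Therefore

$$\mathrm{cost}_v(\nu)=(1\pm O(1/R))(\mathrm{cost}_v(\nu')+\kappa).$$

Since $\operatorname{supp}\nu^*\subseteq P$, we have $T(\nu,\nu')\le\kappa\le T(\nu^*,\nu)$. Hence $W(\nu^*,\nu')\le2W(\nu^*,\nu)\le2n$.

Next we round the masses. A basic optimal coupling of $\nu^*$ and $\nu'$ has fewer than $2k$ positive entries. Consider an entry that moves mass $h$ from $a$ to $c$, over distance $\ell$. If $p$ is the point of $P$ nearest to $c$, then $\ell$ is within a factor $2$ of $\max\{\|c-p\|,\|p-a\|\}$. As $c$ is regular, $\ell$ is either zero or within a factor $2R$ of an element of $\mathcal D$.

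If $h\ell^z<1/R$, round $h$ to zero. Otherwise round it down to an integer power of $1+1/R$. Leave the removed mass at $a$, and call the resulting list $\nu''$. Then

$$T(\nu',\nu'')\le(2k+(2n)^z)/R=O(n^{-z}).$$

The two claimed estimates follow from Lemma 4 and (5).

A mass that is not rounded to zero satisfies $1/R\le h\ell^z\le(2n)^z$. Its rounded value thus lies in a fixed set of $|\mathcal D|\cdot O(R\log R)=n^{O(1)}$ numbers. The sources $a$ and the rounded values determine all masses of $\nu''$. After padding with zeros, there are $n^{O(k)}$ possible mass vectors. ∎

By Lemma 11, it suffices to prove (4) for tame queries. Next we discretize their centers.

**Lemma 12.** *For $0<\delta\le1$, the regular points can be partitioned into $n^{O(1/\delta^2)}$ classes so that $\|x-c'\|\le(1+\delta)\|x-c\|$ for all $x\in P$ and all $c,c'$ in the same class.*

*Proof.* Each point of $P$ forms its own class. For any other regular $c$, write $c=p+re$, where $p$ is its nearest point in $P$ and $\|e\|=1$. Let $\gamma=\delta/8$, and let $y_x=(x-p)/\|x-p\|$ for $x\in P\setminus\{p\}$.

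Start with $\hat e=0$. While some $x$ has $|\langle e-\hat e,y_x\rangle|>\gamma$, add $\pm\gamma y_x$ to $\hat e$, using the sign of this inner product. Each step reduces $\|e-\hat e\|^2$ by at least $\gamma^2$. So for each $p$ there are at most $(2|P|+1)^{1/\gamma^2}$ outcomes. Classify $c$ by $p$, $\hat e$ and $\lfloor\log_{1+\gamma}r\rfloor$. By regularity, the last quantity takes $|\mathcal D|\cdot O(\gamma^{-1}\log R)$ values.

Let $c'=p+r'e'$ be in the class of $c$. Then $|r'-r|\le\gamma r$ and $|\langle e-e',y_x\rangle|\le2\gamma$. Using $r\le\|x-c\|$ and $\|x-p\|\le2\|x-c\|$, we get

$$\|x-c'\|^2-\|x-c\|^2\le3\gamma r^2+6\gamma r\|x-p\|\le15\gamma\|x-c\|^2.\qquad∎$$

Two tame queries lie in the same *$\delta$-cell* if they have the same mass vector and their corresponding centers lie in the same classes. There are $n^{O(k/\delta^2)}$ cells. Within a cell, each of $T(\mu_g,\cdot)$ and $\mathrm{cost}_v(\cdot)$ varies by a factor of at most $(1+\delta)^z$. We fix a representative of every cell, independently of $X$.

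#### 3.3.2 Proof of Theorem 10 for Exact Instances

Here $q^*_g=\nu^*$ and $\rho_g=B=1$. The error on a query $\nu$ is $\langle X,f(\nu)\rangle$, where $f(\nu)=(u_gT(\mu_g,\nu))_{g\in G}$. The triangle inequality gives $T(\mu_g,\nu)=O((t_g+1)\Lambda(\nu))$. By the definition of $G$,

$$\|f(\nu)\|_2=O(\Lambda(\nu)/\sqrt n).$$

For tame $\nu$ and $0\le i\le I=\lceil\log n\rceil$, let $f_i$ be the value of $f$ at the representative of the $2^{-i}$-cell of $\nu$. Set $f_{-1}=0$. Then $\|f_i-f_{i-1}\|_2=O(2^{-i})\|f(\nu)\|_2$. As $\nu$ varies, $f_i-f_{i-1}$ takes $n^{O(k4^i)}$ values.

By Lemma 9 and a union bound, with probability at least $1-1/n$ all these differences satisfy

$$|\langle X,f_i-f_{i-1}\rangle|=O(2^i\sqrt{k\log n})\,\|f_i-f_{i-1}\|_2=O(\sqrt{k\log n})\,\|f(\nu)\|_2.$$

Also, $|\langle X,f(\nu)-f_I\rangle|=O(n^{-1/2})\|f(\nu)\|_2$ by Cauchy–Schwarz. Summing over $i$ gives (4). ∎

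#### 3.3.3 Proof of Theorem 10 for $k$-Median

Take $\delta=\eta(n)\le1$. By (5), replacing a tame query by the representative of its $\delta$-cell changes both costs by $O(\delta\Lambda(\nu))$, and changes $\Lambda$ by at most a constant factor. So let $\nu$ be a representative, and write $\Lambda=\Lambda(\nu)$.

Let $Y=\operatorname{supp}\nu\cup\operatorname{supp}\nu^*$. For $\lambda\in\mathrm{Lip}(Y)$ define

$$
U_g(\lambda)=\min_{q\in\mathcal A_g(\nu)}\big(W(\mu_g,q)+\langle\lambda,q-q^*_g\rangle\big),\qquad
\Phi_v(\lambda)=\sum_gv_gU_g(\lambda)+\langle\lambda,\nu^*-\nu\rangle.
$$

Since $\sum_gv_gq^*_g=\nu^*$, Lemma 7 says that $\mathrm{cost}_v(\nu)=\max_\lambda\Phi_v(\lambda)$.

We first bound $U_g$. As $\lambda$ is $1$-Lipschitz, the triangle inequality gives $U_g(\lambda)\ge-W(\mu_g,q^*_g)\ge-2t_g$. For an upper bound, let $\pi$ be an optimal coupling of $\nu^*$ and $\nu$, and take $q=q^*_g\pi$. This gives $U_g(\lambda)\le2t_g+2d_g$, where $d_g=W(q^*_g,q^*_g\pi)$. By (1),

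$$d_g\le\rho_gW(\nu^*,\nu)\qquad\text{and}\qquad\sum_gu_gd_g\le W(\nu^*,\nu).$$

So the vector $y(\lambda)=(u_gU_g(\lambda))_{g\in G}$ satisfies $\|y(\lambda)\|_\infty\le8B\Lambda/n$ and $\|y(\lambda)\|_1\le2\Lambda$. Hence $\|y(\lambda)\|_2\le4\Lambda\sqrt{B/n}$.

We next discretize the prices. By the volume bound, $(1-1/n)\mathrm{Lip}(Y)$ contains a $(1/n)$-net $\mathcal N$, in the Lipschitz norm, of size at most $(3n)^{4k}$. For every price $\lambda$, this net contains $(1-1/n)\lambda+\lambda'/n$ for some price $\lambda'$. The function $\Phi_v$ is concave and is at least $-2\Lambda$ on $\mathrm{Lip}(Y)$. Therefore

$$\mathrm{cost}_v(\nu)=\max_{\lambda\in\mathcal N}\Phi_v(\lambda)\pm O(\Lambda/n)\qquad\text{for all }v.$$

Finally, $\Phi_{u'}(\lambda)-\Phi_u(\lambda)=\langle X,y(\lambda)\rangle$. There are $n^{O(k/\delta^2)}$ pairs consisting of a representative and a point of its net. By Lemma 9, with probability at least $1-1/n$ all of them satisfy

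$$|\langle X,y(\lambda)\rangle|=O\Big(\frac{\sqrt{k\log n}}{\delta}\cdot\Lambda\sqrt{B/n}\Big)=O(\eta(n)\Lambda).$$

This proves (4). ∎

## 4 A Nearly Matching Lower Bound

We now prove the last part of Theorem 1. In the hard instances all groups have equal weight, and each is uniform on at most $k$ points.

**Theorem 13.** *There is a constant $c_0>0$ such that the following holds. Let $m,\Gamma\ge1$ be integers, let $\Delta=k^{1/m}+\log(k/\varepsilon)$, and suppose that $\varepsilon\Delta\le c_0$ and $k\ge34\cdot2^m\Delta$. There is an exact instance with at most $\Gamma$ groups, each $k$-sparse, for which every $\varepsilon$-coreset has size*

$$\Omega\Big(\frac{k\,\min\{\Gamma,\ k/\varepsilon^2\}}{(4m)^{2m}\Delta^5}\Big).$$

*Its number of groups is therefore at least this quantity divided by $k$.*

### 4.1 Simulating a Program by Transport

Consider two players acting on the state space $Z\times\{0,1\}$, where $Z$ is a finite set. Alice holds permutations $\alpha_1,\dots,\alpha_L$ of the states, and Bob holds permutations $\beta_1,\dots,\beta_L$. We say that they *compute* the bit $\varphi$ in $L$ rounds if $\beta_L\alpha_L\cdots\beta_1\alpha_1$ maps every state $(\zeta,y)$ to $(\zeta,y\oplus\varphi)$.

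**Lemma 14.** *There are measures $\mu$ and $\nu$, determined by Alice's and Bob's permutations respectively, with the following properties. Each is uniform on $(2L+1)|Z|$ points, and each point is a sum of two standard basis vectors of $\mathbb R^{2(2L+3)|Z|}$. If the players compute $\varphi$, then*

$$T(\mu,\nu)=2^{z/2}+\varphi\cdot\frac{2^z-2^{z/2}}{2L+1}.$$

*Proof.* Take layers $-1,0,\dots,2L+1$, each a copy of the state space.

- Alice's edges join layer $2t-2$ to layer $2t-1$ according to $\alpha_t$. She also joins the two copies of each state $(\zeta,0)$ in layers $2L$ and $2L+1$.
- Bob's edges join layer $2t-1$ to layer $2t$ according to $\beta_t$. He also joins the two copies of each state $(\zeta,0)$ in layers $-1$ and $0$.

Represent an edge by the sum of the basis vectors of its endpoints. Let $\mu$ and $\nu$ be uniform on Alice's and Bob's edges. An edge of Alice and an edge of Bob are at distance $\sqrt2$ if they share a vertex, and at distance $2$ otherwise. Some optimal coupling is a perfect matching, so the cost is determined by the largest number of disjoint adjacent pairs.

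The edges form $2|Z|$ vertex-disjoint paths, along which the owners alternate. If $\varphi=0$, every path has $2L$ or $2L+2$ edges, and all edges can be paired with neighbors. If $\varphi=1$, every path has $2L+1$ edges. The maximum number of adjacent pairs is then $2L|Z|$, and the other $|Z|$ pairs are at distance $2$. ∎

### 4.2 Reading Long Messages

A permutation cannot send all states to the same position of a table. To read a table entry, the players therefore use a locally decodable code.

Let $\mathbb F$ be a field whose size $Q$ is a power of two. Fix $H\subseteq\mathbb F$ with $|H|=\lceil(Q-1)/m\rceil$, and an $\mathbb F_2$-linear map $\chi:\mathbb F\to\mathbb F_2$ with $\chi(1)=1$. Given $f:H^m\to\mathbb F_2$, let $p$ be its polynomial extension with individual degrees below $|H|$, and put $\tilde f=\chi\circ p$.

The restriction of $p$ to a line has degree less than $Q-1$, so its values sum to zero. Hence

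$$f(i)=\bigoplus_{t\in\mathbb F\setminus\{0\}}\tilde f(i+tr)\qquad\text{for all }i\in H^m,\ r\in\mathbb F^m. \tag{6}$$

**Lemma 15.** *Suppose Alice holds $i\in H^m$, $f:H^m\to\mathbb F_2$ and $\xi\in\mathbb F_2^\ell$. Suppose Bob holds $j\in H^m$, $s:H^m\to\mathbb F_2$ and $\psi\in\mathbb F_2^\ell$. With $Z=\mathbb F^m\times\mathbb F_2$, and permutations that depend only on their own inputs, they can compute $s(i)\oplus f(j)\oplus\langle\xi,\psi\rangle$ in $L=6Q+4\ell$ rounds.*

*Proof.* Write the state as $(r,e,y)$. There are three phases.

1. For each $t\ne0$, Alice replaces $r$ by $i+tr$, Bob adds to $y$ the value of $\tilde s$ at the first register, and Alice undoes her move. By (6), this phase adds $s(i)$ to $y$.
2. The players do the same with their roles exchanged, which adds $f(j)$.
3. For each $h\in[\ell]$, the following is done twice: Bob adds $\psi_he$ to $y$, and then Alice adds $\xi_h$ to $e$. This restores $e$ and adds $\xi_h\psi_h$ to $y$.

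There are at most $6Q+4\ell$ moves, and each is a permutation. We pad with identities. ∎

### 4.3 Proof of Theorem 13

**Parameters:** Let $Q$ be the largest power of two with $34\Delta Q^m\le k$. Then $2\le Q\le k^{1/m}$, and

$$N:=|H|^m\ge\Big(\frac Q{2m}\Big)^m\ge\frac k{34\Delta(4m)^m}.$$

Let $J_0=(c_0/(\varepsilon\Delta))^2\ge1$, where $c_0\le1$ is chosen below. Fix $I\subseteq H^m$ with $|I|=\min\{N,\Gamma\}$. Let $J=2^\ell$ be the largest power of two not exceeding $\min\{J_0,\Gamma/|I|\}$. Then

$$\tfrac12\min\{\Gamma,NJ_0\}\le|I|J\le\Gamma.$$

Since $\ell\le2\log(1/\varepsilon)$, we have $L\le8\Delta$. So the measures given by Lemmas 14 and 15 have at most $34\Delta Q^m\le k$ atoms.

**Instances:** Let $M=|I|NJ$. For each array $\sigma\in\{\pm1\}^M$, indexed by $I\times H^m\times\mathbb F_2^\ell$, we define an exact instance. It has one group for each pair $(i,\xi)$, all of equal weight. The measure of this group is Alice's measure on input $(i,f,\xi)$, where $(-1)^{f(j)}=\sigma(i,j,\xi)$.

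We use Bob's measures $\nu_{j,s,\psi}$ as queries. Let $\mathsf F$ be the orthogonal map on $\mathbb R^M$ given by

$$(\mathsf F\sigma)(i,j,\psi)=J^{-1/2}\sum_\xi(-1)^{\langle\xi,\psi\rangle}\sigma(i,j,\xi).$$

By Lemmas 14 and 15, the cost of $\nu_{j,s,\psi}$ on instance $\sigma$ is

$$\tau_0-\frac{\tau_1}{|I|\sqrt J}\sum_{i\in I}(-1)^{s(i)}(\mathsf F\sigma)(i,j,\psi). \tag{7}$$

Here $\tau_0$ and $\tau_1=\Omega(1/\Delta)$ depend on neither the instance nor the query.

**Describing a Coreset:** Let $K$ be the least number such that every instance $\sigma$ has an $\varepsilon$-coreset of size at most $K$. An instance is a coreset of itself, so $1\le K\le k^2/\varepsilon^2$.

Fix such a coreset for each $\sigma$. Round its weight vector and each of its measures to probability vectors whose entries are multiples of $1/\lceil K/\varepsilon\rceil$. Each vector moves by at most $\varepsilon$ in total variation. All distances between data points and our centers are at most $2$. So the rounded coreset gives the costs (7) within additive error $O(\varepsilon)$.

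Every data point is one of $O(k^2)$ fixed vectors. Hence there are only $(k/\varepsilon)^{O(K)}$ rounded coresets.

**Counting:** Suppose that $\sigma$ and $\sigma'$ have the same rounded coreset. Their costs (7) then differ by $O(\varepsilon)$ on every query. For each $(j,\psi)$, choose $s$ to match the signs of $\mathsf F(\sigma-\sigma')(\cdot,j,\psi)$. Averaging over $(j,\psi)$ gives

$$\frac1M\|\mathsf F(\sigma-\sigma')\|_1=O(\varepsilon\Delta\sqrt J)=O(c_0).$$

We choose $c_0$ so that this is at most $1/2$.

Now fix $\sigma'$, and let $\sigma$ be uniformly random. Each coordinate $Y$ of $\mathsf F\sigma$ is a Rademacher sum of variance $1$. By symmetry and Khintchine's inequality, $\mathbb E|Y-a|\ge\mathbb E|Y|\ge1/\sqrt3$ for every real $a$. So the function $\sigma\mapsto\|\mathsf F(\sigma-\sigma')\|_1/M$ has mean at least $1/\sqrt3>1/2$. It is also convex and $M^{-1/2}$-Lipschitz in the Euclidean norm.

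Talagrand's inequality [22] states that a convex $1$-Lipschitz function of independent uniform signs deviates from its mean by more than $t$ with probability $O(e^{-\Omega(t^2)})$. Consequently, one rounded coreset serves only an $O(e^{-\Omega(M)})$ fraction of the instances.

It follows that $K\log(k/\varepsilon)=\Omega(M)$. Therefore

$$K=\Omega\Big(\frac{N\min\{\Gamma,NJ_0\}}\Delta\Big)=\Omega\Big(\frac{k\min\{\Gamma,k/\varepsilon^2\}}{(4m)^{2m}\Delta^5}\Big).\qquad∎$$

Combining the upper and lower bounds gives the following.

**Corollary 16.** *Let $k\to\infty$, with $(\log k)^{\omega(1)}\le1/\varepsilon\le2^{k^{o(1)}}$. Over exact instances with at most $\Gamma$ groups, the worst-case number of groups needed in an $\varepsilon$-coreset is*

$$k^{\pm o(1)}\min\{\Gamma,\ k/\varepsilon^2\}.$$

*If also $z\in\{1,2\}$ and $1/\varepsilon=k^{o(1)}$, then the worst-case coreset size is $k^{1\pm o(1)}\min\{\Gamma,k\}$.*

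*Proof.* The upper bounds follow from Theorems 3 and 5. For the lower bounds, apply Theorem 13 with

$$m=\big\lceil\max\{\sqrt{\log k},\ 2\log k/\log(1/\varepsilon)\}\big\rceil.$$

Then $m=o(\log k/\log\log k)$, so $(4m)^{2m}=k^{o(1)}$. Also $k^{1/m}\le\min\{2^{\sqrt{\log k}},\varepsilon^{-1/2}\}$, so $\Delta=k^{o(1)}$ and $\varepsilon\Delta\to0$. Both hypotheses of Theorem 13 thus hold for large $k$. ∎

## 5 Conclusion and Future Work

Proportionally fair $k$-median, and exactly proportional clustering for every fixed power of the distance, have coresets whose size does not depend on the number of groups. For Wasserstein barycenters, the right number of measures is $k/\varepsilon^2$, up to a factor $k^{o(1)}$, throughout the range of Corollary 16.

Three questions remain. The first is $k$-means with general tolerances, where the repair of Lemma 6 no longer applies. The second is the optimal dependence on $\varepsilon$ of the total number of points. The third is the number of groups needed at constant $\varepsilon$. There our construction would need locally decodable codes with a constant number of queries, whose optimal length is a long-standing open problem.

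## References

1. S. Bandyapadhyay, F. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. ICALP 2021.
2. D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. STACS 1990.
3. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992.
4. S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. NeurIPS 2019.
5. I. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D. Schmidt, M. Schmidt. On the cost of essentially fair clusterings. APPROX 2019.
6. V. Braverman, V. Cohen-Addad, S. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. Toftrup, X. Wu. The power of uniform sampling for coresets. FOCS 2022.
7. M. Bury, C. Schwiegelshohn. Sublinear estimation of weighted matchings in dynamic data streams. ESA 2015.
8. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS 2017.
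9. V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. STOC 2022.
10. M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Faster matchings via learned duals. NeurIPS 2021.
11. A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv preprint, 2008.
12. L. Huang, S. Jiang, N. Vishnoi. Coresets for clustering with fairness constraints. NeurIPS 2019.
13. L. Huang, J. Li, P. Lu, X. Wu. Coresets for constrained clustering: general assignment constraints and improved size bounds. SODA 2025.
14. Z. Izzo, S. Silwal, S. Zhou. Dimensionality reduction for Wasserstein barycenter. NeurIPS 2021.
15. Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA 2020.
16. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS 2012.
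17. M. Prabhu, C. Schwiegelshohn, S. Shyam, E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600, 2026.
18. The price of capacities for clustering coresets. arXiv:2612.07399, 2026.
19. V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. SODA 2020.
20. M. Schmidt, C. Schwiegelshohn, C. Sohler. Fair coresets and streaming algorithms for fair k-means. WAOA 2019.
21. S. Song, G. Mo, H. Ding. Relax and merge: a simple yet effective framework for solving fair k-means and k-sparse Wasserstein barycenter problems. ICLR 2025.
22. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS, 1995.
23. E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.
24. T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
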